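\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\mcx}{\mathcal X}
\newcommand{\mca}{\mathcal A}
\newcommand{\proj}{\operatorname{proj}_{R}}

\title{A Short Finite-Sample Analysis for SARSA\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SARSA learns action values from a single trajectory whose policy changes with every update. For linear function approximation and a sufficiently smooth policy improvement operator, Zou, Xu and Liang (2019) proved an explicit $\mathcal O(\log^3T/T)$ bound on the mean square error of projected SARSA. Their proof, like later analyses of such algorithms, follows the Markov chain of the current policy as that policy moves. We give a proof that uses only the chain of the limiting policy. It consists of one elementary lemma and one telescoping sum. It needs no coupling of trajectories, no perturbation bound for invariant measures, and no sensitivity estimate for a Poisson equation. It recovers the original bound with the same threshold on the Lipschitz constant, the same step sizes and the same constants, and it also gives the rate $\mathcal O(\log T/T)$. A few more lines cover constant step sizes and fitted SARSA.
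\end{abstract}

\section{Introduction}

SARSA \cite{rummery} keeps an estimate of the action-value function, acts by a policy derived from that estimate, and corrects the estimate after each transition. The tabular version converges under suitable exploration \cite{singh2000}, whereas the version with linear function approximation can oscillate forever \cite{gordon}. Convergence is restored when the policy is a Lipschitz function of the parameter with a small enough constant \cite{perkins,melo}.

Zou, Xu and Liang \cite[Theorem 1]{zou} made this convergence quantitative. Their proof has two main parts. First, they show that the mean update at $\theta$, averaged under the invariant measure of the policy $\pi_\theta$, points toward the limit $\theta^*$. This rests on Mitrophanov's perturbation theorem \cite{mitrophanov}. Second, they show that the sampled update is close to this mean in expectation. For this they freeze the policy at an earlier time and recursively bound the distance between the frozen and the true trajectories.

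The purpose of this paper is to show that both parts can be skipped. Together they compare the samples with $\pi_{\theta_t}$ and then compare $\pi_{\theta_t}$ with $\pi_{\theta^*}$. We compare the samples directly with $\pi_{\theta^*}$, one action at a time. The policy is then wrong by $\mathcal O(\|\theta_t-\theta^*\|)$, but the function being averaged is also $\mathcal O(\|\theta_t-\theta^*\|)$. The resulting error is quadratic, and it is exactly the amount that the hypothesis of \cite{zou} allows.

\subsection{Contributions}

\textbf{Bias analysis with one fixed policy.} We add to the squared error a finite-horizon value function of the policy $\pi_{\theta^*}$. This function is the image of an explicit quadratic in $\theta$ under one fixed linear operator, so its Lipschitz continuity in $\theta$ is immediate. No other policy needs to mix, or even to have an invariant measure.

\textbf{Finite-sample analysis for SARSA.} We prove Theorem 1 of \cite{zou} for every horizon $T$, and remove two logarithmic factors from its rate. The whole proof is in Appendices \ref{app:lemma} and \ref{app:main}. It invokes no result of \cite{zou} or of any other paper.

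\textbf{Fitted SARSA and constant step sizes.} The same one-step inequality gives bounds for these variants, with fewer logarithmic factors than in \cite{zou}.

\subsection{Related Work}

\textbf{Finite-sample analysis for TD learning.} For a fixed policy, Bhandari, Russo and Singal \cite{bhandari} treat projected temporal difference (TD) learning like gradient descent and control the bias by looking back one mixing time. Mitra \cite{mitra} gives a simple analysis without projection. We take the expansion of the squared error from \cite{bhandari,zou}, but we never condition on an earlier time.

\textbf{SARSA and iterate-dependent chains.} Zhang, Tachet des Combes and Laroche \cite{zhang} allow large Lipschitz constants and prove convergence to a region. Kim and Laber \cite{kim} save a logarithmic factor for step sizes of order $t^{-s}$ with $s<1$. Li, Luo and Zhang \cite{liluo} obtain the rate $\mathcal O(\log T/T)$ for general stochastic approximation, under a condition on the step-size constant, by replacing kernels over a look-back window. Our claim therefore concerns the proof, not the novelty of this rate.

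\textbf{Poisson equation methods.} Correcting a Lyapunov function by a solution of a Poisson equation is classical \cite{bmp,kushner}, and our correction is a truncated solution of this kind. Liu, Xie and Zhang \cite{liu} give a recent finite-time version for a chain that does not depend on the iterate. When the chain does depend on the iterate, the usual method solves one equation for each parameter and needs the solutions to vary regularly with the kernel. This regularity is the subject of \cite{care}, and analyses of on-policy Q-learning work with such families of solutions \cite{nanda,singh2026}. The closest analysis is that of Li and Wai \cite{liwai}. They obtain an $\mathcal O(1/T)$ rate for performative prediction, without projection but with restricted step sizes, by assuming Lipschitz continuity of both the Poisson solutions and the invariant measures. To apply that method to SARSA one must prove both estimates. Our proof needs neither.

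\textbf{Comparison with a reference policy.} Evaluating one policy through the value function of another is an old idea. It appears in Schweitzer's perturbation formula \cite{schweitzer}, in Mandl's analysis of adaptive control \cite{mandl}, and in the performance difference lemma \cite{kakade}. Splitting a mixing series at the first index where $m\rho^n\le1$ comes from \cite{mitrophanov}. What we add is the observation that this comparison, applied to the ``reward'' $\langle\theta-\theta^*,g\rangle$ with $g$ the SARSA update direction, does the work of both parts of the proof in \cite{zou}.

\section{Preliminaries}

\subsection{Markov Decision Process}

The model has a state space $\mcx\subset\mR^d$, a finite action set $\mca$, a transition kernel $\mathsf P(dy|x,a)$, a reward $r(x,a)\in[0,r_{\max}]$ and a discount factor $\gamma\in[0,1)$. In \cite{zou} the state space is continuous; we use only that it has at least two points. A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\mca$ to each state. We write $z=(x,a)$ for a state-action pair. All functions are measurable, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm.

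\subsection{Linear Function Approximation}

Action values are approximated by $Q_\theta(z)=\phi(z)^\top\theta$, where $\theta\in\mR^N$ and $\|\phi(z)\|\le1$ for all $z$. A policy improvement operator turns $Q_\theta$ into a policy $\pi_\theta$.

\section{Finite-Sample Analysis for SARSA}

\subsection{SARSA with Linear Function Approximation}

Let $\proj$ be the Euclidean projection onto the ball $\Theta=\{\theta:\|\theta\|\le R\}$, and let
\[
g(\theta,z,z')=\phi(z)\big(r(z)+\gamma\phi(z')^\top\theta-\phi(z)^\top\theta\big).
\]
Algorithm \ref{al:1} is the algorithm analyzed in \cite{zou}, with $z_t=(x_t,a_t)$.

\begin{algorithm}[ht]
\caption{Projected SARSA}\label{al:1}
\begin{algorithmic}
\State Given $\theta_0$ and $x_0$, draw $a_0\sim\pi_{\theta_0}(\cdot|x_0)$
\For{$t=0,1,2,\ldots$}
\State Draw $x_{t+1}\sim\mathsf P(\cdot|z_t)$ and $a_{t+1}\sim\pi_{\theta_t}(\cdot|x_{t+1})$
\State $\theta_{t+1}\gets\proj\big(\theta_t+\alpha_t\,g(\theta_t,z_t,z_{t+1})\big)$
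\EndFor
\end{algorithmic}
\end{algorithm}

The policies are assumed to satisfy, for all $x,a,\theta,\theta'$,
\begin{equation}\label{eq:lip}
|\pi_\theta(a|x)-\pi_{\theta'}(a|x)|\le C\|\theta-\theta'\|.
\end{equation}

\begin{assumption}\label{as:mix}
For some $m>0$ and $\rho\in(0,1)$, the state chain under each fixed policy $\pi_\theta$ has an invariant probability measure $\mathsf P_\theta$ with
\[
d_{TV}\big(\mathbb P(X_t\in\cdot\,|X_0=x),\mathsf P_\theta\big)\le m\rho^t
\qquad\text{for all }x\in\mcx,\ t\ge0.
\]
\end{assumption}

We use this assumption only at the point $\theta^*$ defined below. The distance is normalized as $d_{TV}(\mu,\nu)=\int|d\mu-d\nu|$, as in Lemmas 3 and 4 of \cite{zou}, where the constant $\lambda$ below is derived. Section \ref{sec:disc} treats the other normalization. Taking $t=0$ and a state with $\mathsf P_\theta(\{x\})\le1/2$ shows that $m\ge1$.

\subsection{Finite-Sample Analysis}

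Let $\mE_\theta$ denote expectation over two consecutive pairs $Z,Z'$ of the stationary chain under $\pi_\theta$. Put $A_\theta=\mE_\theta[\phi(Z)(\gamma\phi(Z')-\phi(Z))^\top]$ and $b_\theta=\mE_\theta[\phi(Z)r(Z)]$. The limit point $\theta^*$ in \cite{zou} satisfies
\begin{equation}\label{eq:fix}
A_{\theta^*}\theta^*+b_{\theta^*}=0.
\end{equation}
We let $\theta^*$ be any solution of \eqref{eq:fix} that meets the next assumption, and do not assume convergence to it. Define
\[
G=r_{\max}+2R,\qquad n=\Big\lceil\log_\rho\frac1m\Big\rceil\ge0,\qquad
\kappa=1+n+\frac1{1-\rho},\qquad \lambda=G|\mca|(1+\kappa).
\]
The constants $G$ and $\lambda$ are those of \cite{zou}.

\begin{assumption}\label{as:neg}
The symmetric part of $A_{\theta^*}+C\lambda I$ has largest eigenvalue $-w_s<0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:mix} and \ref{as:neg} hold, and let $\|\theta^*\|\le R$. Run Algorithm \ref{al:1} with $\alpha_t=\frac1{2w(t+1)}$, where $0<w\le w_s$. For every $T\ge1$, with $\tau_0=\min\{t\ge0:m\rho^t\le\alpha_T\}$,
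\begin{equation}\label{eq:zxl}
\mE\|\theta_T-\theta^*\|^2\le
\frac{G^2\big(4C|\mca|G\tau_0^2+(12+2\lambda C)\tau_0+1\big)(\log T+1)}{4w^2T}
+\frac{2G^2(\tau_0w+w+\rho^{-1})}{w^2T}.
\end{equation}
Moreover,
\begin{equation}\label{eq:sharp}
\mE\|\theta_T-\theta^*\|^2\le
\frac{G^2(6\kappa+1)(\log T+1)}{4w^2T}+\frac{2\kappa G^2}{wT}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:zxl} is Theorem 1 of \cite{zou}. Since $\kappa$ does not depend on $T$, inequality \eqref{eq:sharp} shows that $\mathcal O(\frac1\delta\log\frac1\delta)$ samples suffice for mean square error $\delta$, in place of $\mathcal O(\frac1\delta\log^3\frac1\delta)$.

\subsection{Outline of Technical Proof of Theorem \ref{thm:main}}

\textbf{Step 1.} Error decomposition. Up to terms of order $\alpha_t^2$, one update increases the squared error by at most $2\alpha_th_{\theta_t}(z_t,z_{t+1})$, where
\[
h_\theta(z,z')=\langle\theta-\theta^*,g(\theta,z,z')\rangle.
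\]

\textbf{Step 2.} A value function of the limiting policy. Regard $h_\theta$ as a reward, and let $V_\theta$ be its finite-horizon value under $\pi_{\theta^*}$. If the next action were drawn from $\pi_{\theta^*}$, the expected reward plus the expected change in $V_\theta$ would be $(\theta-\theta^*)^\top A_{\theta^*}(\theta-\theta^*)$, up to a truncation error, from \emph{every} current pair.

\textbf{Step 3.} Changing one action. The next action is in fact drawn from $\pi_\theta$. By \eqref{eq:lip}, this changes the expectation by at most
\[
C|\mca|\,\|\theta-\theta^*\|\cdot(1+\kappa)G\|\theta-\theta^*\|=C\lambda\|\theta-\theta^*\|^2,
\]
which Assumption \ref{as:neg} absorbs.

\textbf{Step 4.} Summation. The mean of $wt\|\theta_t-\theta^*\|^2+V_{\theta_t}(z_t)$ therefore grows by $\mathcal O(\alpha_t)$ per step. Summing over $t$ gives the theorem.

\section{Finite-Sample Analysis for Fitted SARSA}

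The fitted algorithm of \cite{zou} refreshes the policy only once every $B$ updates. It is Algorithm \ref{al:1} with $a_{t+1}$ drawn from $\pi_{\theta_{s(t)}}$, where $s(t)=B\lfloor t/B\rfloor$.

\begin{theorem}\label{thm:fitted}
Let Assumptions \ref{as:mix} and \ref{as:neg} hold, let $\theta_0,\theta^*\in\Theta$, and put $L=6\kappa+1+2C\lambda(B-1)$. After $T\ge1$ updates, fitted SARSA satisfies the following bounds.

(1) If $\alpha_t=\frac1{2w(t+1)}$ with $0<w\le w_s$, then
\[
\mE\|\theta_T-\theta^*\|^2\le\frac{G^2L(\log T+1)}{4w^2T}+\frac{2\kappa G^2}{wT}.
\]

(2) If $\alpha_t=\alpha\in(0,\frac1{2w_s})$, then
\[
\mE\|\theta_T-\theta^*\|^2\le e^{-2\alpha w_sT}\,\mE\|\theta_0-\theta^*\|^2
+\alpha G^2\Big(\frac L{2w_s}+4\kappa\Big).
\]
\end{theorem}

Item (2) with $B=1$ covers ordinary SARSA with a constant step size. These bounds are counterparts of Theorems 2 and 3 of \cite{zou}. They have better order in $T$ and $\alpha$, but here we do not claim a term-by-term comparison of constants.

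\section{Discussion of the Mixing Assumption}\label{sec:disc}

Total variation has two common normalizations, and both occur in \cite{zou}: Lemmas 3 and 4 there use $\int|d\mu-d\nu|$, while Lemma 7 uses half of it. If Assumption \ref{as:mix} is read with the factor $\frac12$, then our proof still gives \eqref{eq:zxl}, with the same $\tau_0$, provided that $\lambda$ is computed with $2m$ in place of $m$. Some such adjustment is necessary for any proof.

\begin{proposition}\label{prop:tv}
Suppose that Assumption \ref{as:mix} is read with the factor $\frac12$ and that $\lambda$ is left unchanged. Then there is an instance in which two different solutions of \eqref{eq:fix} each satisfy all hypotheses of Theorem \ref{thm:main} with the same $w$. Hence \eqref{eq:zxl} fails for at least one of them.
\end{proposition}

Thus we have used the only one of the two normalizations under which the statement holds as written. Both claims are proved in Appendix \ref{app:tv}, which plays no role in the proof of Theorem \ref{thm:main}.

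\section{Conclusion}

The finite-sample bound for projected linear SARSA follows from a one-step inequality for a value function of the limiting policy. The time-varying policy enters only through the law of the next action, and the smallness assumption on $C$ pays for it directly. The argument relies on that assumption and says nothing about large Lipschitz constants.

\begin{thebibliography}{99}\small
\bibitem{bmp} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{bhandari} J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem{care} A. Car\`e, B. Cs. Cs\'aji, B. Gerencs\'er, L. Gerencs\'er and M. R\'asonyi. Stochastic approximation in a Markovian framework revisited: Lipschitz continuity of the Poisson equation. arXiv:1906.09464.
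\bibitem{gordon} G. J. Gordon. Chattering in SARSA($\lambda$). Technical report, Carnegie Mellon University, 1996.
\bibitem{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kim} H. Kim and E. Laber. Implicit Q-learning and SARSA: Liberating policy control from step-size calibration. arXiv:2601.18907.
\bibitem{kushner} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{liluo} J. Li, Y. Luo and X. Zhang. Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833.
\bibitem{liwai} Q. Li and H.-T. Wai. State dependent performative prediction with stochastic approximation. arXiv:2110.00800.
\bibitem{liu} X. Liu, Z. Xie and S. Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104.
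\bibitem{mandl} P. Mandl. Estimation and control in Markov chains. \emph{Advances in Applied Probability}, 6, 1974.
\bibitem{melo} F. S. Melo, S. P. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem{mitra} A. Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476.
\bibitem{mitrophanov} A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. \emph{Journal of Applied Probability}, 42, 2005.
\bibitem{nanda} P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132.
\bibitem{perkins} T. J. Perkins and D. Precup. A convergent form of approximate policy iteration. \emph{Advances in Neural Information Processing Systems 15}, 2003.
\bibitem{rummery} G. A. Rummery and M. Niranjan. On-line Q-learning using connectionist systems. Technical report, Cambridge University, 1994.
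\bibitem{schweitzer} P. J. Schweitzer. Perturbation theory and finite Markov chains. \emph{Journal of Applied Probability}, 5, 1968.
\bibitem{singh2026} R. Singh, S. Chandak, E. Moulines, V. S. Borkar and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.
\bibitem{singh2000} S. Singh, T. Jaakkola, M. L. Littman and C. Szepesv\'ari. Convergence results for single-step on-policy reinforcement-learning algorithms. \emph{Machine Learning}, 38, 2000.
\bibitem{zhang} S. Zhang, R. Tachet des Combes and R. Laroche. On the convergence of SARSA with linear function approximation. \emph{ICML}, 2023.
\bibitem{zou} S. Zou, T. Xu and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. \emph{NeurIPS}, 2019. arXiv:1902.02234.
\end{thebibliography}

\newpage
\appendix
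\noindent{\Large\textbf{Supplementary Materials}}

\section{Useful Lemma for Proof of Theorem \ref{thm:main}}\label{app:lemma}

Let $\theta,\theta'\in\Theta$, and write $e=\theta-\theta^*$ and $h_\theta(z,z')=\langle e,g(\theta,z,z')\rangle$. We have $\|e\|\le2R\le G$ and $\|g(\theta,z,z')\|\le G$, and $g$ is $2$-Lipschitz in $\theta$. Since $h_\theta-h_{\theta'}=\langle\theta-\theta',g(\theta',\cdot)\rangle+\langle e,g(\theta,\cdot)-g(\theta',\cdot)\rangle$, it follows that
\begin{equation}\label{eq:h}
\|h_\theta\|_\infty\le G\|e\|\le G^2,\qquad
\|h_\theta-h_{\theta'}\|_\infty\le3G\|\theta-\theta'\|.
\end{equation}
For a bounded function $F(z,z')$, let
\[
P_\theta F(z)=\int_\mcx\mathsf P(dy|z)\sum_{b\in\mca}\pi_\theta(b|y)\,F\big(z,(y,b)\big).
\]
When $P_\theta$ acts on a function of a single pair, that function is evaluated at $z'$. By \eqref{eq:lip},
\begin{equation}\label{eq:swap}
\|P_\theta F-P_{\theta'}F\|_\infty\le C|\mca|\,\|\theta-\theta'\|\,\|F\|_\infty.
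\end{equation}

\begin{lemma}\label{lem}
Fix an integer $\tau\ge0$, and let $K=\min\{\tau+1,\kappa\}$. There are functions $V_\theta$ on $\mcx\times\mca$ such that, for all $\theta,\theta'\in\Theta$,
\begin{gather}
\|V_\theta\|_\infty\le KG\|e\|\le KG^2,\qquad
\|V_\theta-V_{\theta'}\|_\infty\le3KG\|\theta-\theta'\|,\label{eq:V}\\
P_\theta(h_\theta+V_\theta)\le V_\theta-w_s\|e\|^2+G^2m\rho^\tau
\quad\text{pointwise}.\label{eq:drift}
\end{gather}
\end{lemma}

\begin{proof}
Write $P=P_{\theta^*}$, and for bounded $h$ let $\bar h=\mE_{\theta^*}[h(Z,Z')]$. Then $P^{k+1}h(z)$ is the mean of $h(Z_k,Z_{k+1})$ when $Z_0=z$ and all later actions follow $\pi_{\theta^*}$. Assumption \ref{as:mix}, applied to the $k-1$ transitions from $X_1$ to $X_k$, gives
\begin{equation}\label{eq:mix}
\|P^{k+1}h-\bar h\|_\infty\le m\rho^{k-1}\|h\|_\infty,\qquad k\ge1.
\end{equation}
Define
\[
Uh=\sum_{k=0}^{\tau}\big(P^{k+1}h-\mathbf 1_{\{k>n\}}\bar h\big),\qquad V_\theta=Uh_\theta.
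\]
A term with $k\le n$ has norm at most $\|h\|_\infty$. By \eqref{eq:mix} and $m\rho^n\le1$, a term with $k>n$ has norm at most $\rho^{k-1-n}\|h\|_\infty\le\|h\|_\infty$. Hence $\|Uh\|_\infty\le K\|h\|_\infty$. As $U$ is linear, \eqref{eq:V} follows from \eqref{eq:h}.

Next, \eqref{eq:fix} gives $\bar h_\theta=e^\top(A_{\theta^*}\theta+b_{\theta^*})=e^\top A_{\theta^*}e$. In $PV_\theta-V_\theta$ the constants cancel and the sum telescopes. So, by \eqref{eq:mix} with $k=\tau+1$,
\[
P(h_\theta+V_\theta)-V_\theta=P^{\tau+2}h_\theta\le e^\top A_{\theta^*}e+G^2m\rho^\tau.
\]
By \eqref{eq:h}, \eqref{eq:swap} and \eqref{eq:V}, replacing $P$ by $P_\theta$ on the left adds at most
\[
C|\mca|\,\|e\|\cdot(1+K)G\|e\|\le C\lambda\|e\|^2.
\]
Finally, $e^\top(A_{\theta^*}+C\lambda I)e\le-w_s\|e\|^2$ by Assumption \ref{as:neg}. This proves \eqref{eq:drift}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

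Fix $\tau\ge0$, and take $K$ and $V_\theta$ from Lemma \ref{lem}. Suppose first that $\theta_0\in\Theta$, as is implicit in \cite{zou}. The projection is non-expansive and fixes $\theta^*$ and $\theta_t$. Thus $\|\theta_{t+1}-\theta_t\|\le G\alpha_t$ and, using \eqref{eq:V} for the second line,
\begin{align*}
\frac{\|\theta_{t+1}-\theta^*\|^2}{2\alpha_t}
&\le\frac{\|\theta_t-\theta^*\|^2}{2\alpha_t}+h_{\theta_t}(z_t,z_{t+1})+\tfrac12G^2\alpha_t,\\
V_{\theta_{t+1}}(z_{t+1})&\le V_{\theta_t}(z_{t+1})+3KG^2\alpha_t.
\end{align*}
The history $(\theta_0,z_0,\ldots,z_t)$ determines $\theta_t$. Given this history, $h_{\theta_t}(z_t,z_{t+1})+V_{\theta_t}(z_{t+1})$ has mean $P_{\theta_t}(h_{\theta_t}+V_{\theta_t})(z_t)$. Add the two lines, take expectations and apply \eqref{eq:drift}. With $D_t=\mE\|\theta_t-\theta^*\|^2$ and $v_t=\mE V_{\theta_t}(z_t)$, the result is
\begin{equation}\label{eq:step}
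\frac{D_{t+1}}{2\alpha_t}+v_{t+1}\le\Big(\frac1{2\alpha_t}-w_s\Big)D_t+v_t
+\big(3K+\tfrac12\big)G^2\alpha_t+G^2m\rho^\tau.
\end{equation}
Here $\frac1{2\alpha_t}=w(t+1)$ and $\frac1{2\alpha_t}-w_s\le wt$, so \eqref{eq:step} telescopes over $t=0,\ldots,T-1$. Since $|v_t|\le KG^2$ and $\sum_{t<T}\alpha_t\le(\log T+1)/(2w)$, division by $wT$ gives
\begin{equation}\label{eq:master}
D_T\le\frac{G^2(6K+1)(\log T+1)}{4w^2T}+\frac{2KG^2}{wT}+\frac{G^2m\rho^\tau}{w}.
\end{equation}

Letting $\tau\to\infty$ in \eqref{eq:master} proves \eqref{eq:sharp}. For \eqref{eq:zxl}, take $\tau=\tau_0$, so that $K\le\tau_0+1$ and the last term is at most $G^2/(2w^2T)$. If $\tau_0\ge1$, then $6K+1\le12\tau_0+1$, and \eqref{eq:zxl} follows term by term. If $\tau_0=0$, then $\alpha_T\ge m\ge1$, so $wT<1$. In that case the right side of \eqref{eq:zxl} exceeds $2G^2/(wT)>G^2\ge D_T$.

If $\theta_0\notin\Theta$, sum \eqref{eq:step} from $t=1$ instead. This adds $wD_1$ to the sum and omits $(3K+\frac12)G^2\alpha_0\ge G^2/w$. On $\Theta$ we have $w\|e\|^2\le-\bar h_\theta\le G\|e\|$, so $wD_1\le G^2/w$ and \eqref{eq:master} still holds. \qed

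\section{Proof of Theorem \ref{thm:fitted}}

The conditional mean in Appendix \ref{app:main} is now taken under $P_{\theta_{s(t)}}$. By \eqref{eq:swap} and $\|h_\theta+V_\theta\|_\infty\le(1+\kappa)G^2$, this adds to the right side of \eqref{eq:step} at most
\[
C\lambda G\,\mE\|\theta_t-\theta_{s(t)}\|\le C\lambda G^2\sum_{i=s(t)}^{t-1}\alpha_i.
\]

(1) Each $\alpha_i$ occurs in this sum for at most $B-1$ values of $t$. Hence \eqref{eq:master} holds with $L$ in place of $6K+1$. Let $\tau\to\infty$.

(2) Put $q=1-2\alpha w_s\in(0,1)$. Multiplying the modified \eqref{eq:step} by $2\alpha$ gives
\[
D_{t+1}\le qD_t+2\alpha(v_t-v_{t+1})+\alpha^2G^2L+2\alpha G^2m\rho^\tau.
\]
The sum $\sum_{t<T}q^{T-1-t}(v_t-v_{t+1})$ equals a convex combination of $v_0,\ldots,v_{T-1}$ minus $v_T$, so it is at most $2\kappa G^2$. Iterating the recursion yields
\[
D_T\le q^TD_0+4\alpha\kappa G^2+\frac{\alpha G^2L}{2w_s}+\frac{G^2m\rho^\tau}{w_s}.
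\]
Use $q\le e^{-2\alpha w_s}$ and let $\tau\to\infty$. \qed

\section{Proof of the Claims in Section \ref{sec:disc}}\label{app:tv}

In this appendix, distances between measures carry the factor $\frac12$.

\textbf{The adjusted theorem.} Under this reading, \eqref{eq:master} holds with $2m$ in place of $m$ throughout. At $\tau=\tau_0$ its last term is at most $G^2/(w^2T)$, which \eqref{eq:zxl} still covers. If $\tau_0=0$, then $\alpha_T\ge m\ge\frac12$, so again $wT<1$. The comparison in Appendix \ref{app:main} is otherwise unchanged.

\begin{proof}[Proof of Proposition \ref{prop:tv}]
Take states $(s,j)\in\{\pm1\}\times\{0,1\}$, the single feature $\phi=s$, and $r\equiv1$, $\gamma=0.05$, $\rho=0.99$. There are five actions. Two lead to $(1,1)$, and two lead to $(-1,1)$. The fifth has the following kernel $M$. It moves $(s,1)$ to $(s,0)$ with probability $1-\rho$, moves $(s,0)$ to $(-s,0)$ with probability $(1-\rho^2)/2$, and otherwise leaves the state unchanged.

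The invariant law $\nu$ of $M$ is uniform on $(\pm1,0)$. Starting from $(1,1)$, the law after $t$ steps of $M$ has mass $\rho^t$ at $(1,1)$ and mass $(1-\rho^t)(1\pm\rho^{t-1})/2$ at $(\pm1,0)$. The mean of $s$ is therefore
\[
u_t=\rho^t+\rho^{t-1}(1-\rho^t),\qquad\text{and}\qquad
\sum_{t\ge0}u_t=\frac1{1-\rho}+\frac1{1-\rho^2}>150.
\]
The distance of $\delta_xM^t$ from $\nu$ is $\max\{\rho^t,u_t/2\}$ for $x=(s,1)$, and $\rho^{2t}/2$ for $x=(s,0)$. Both are at most $\rho^{t-1}$.

Let $\epsilon>0$ be small, and let $c$ be $\theta/R$ clipped to $[-1,1]$, with $R$ chosen below. The policy $\pi_\theta$ takes each action leading to $(\pm1,1)$ with probability $\epsilon(1\pm c)/4$, and the fifth action otherwise. Thus $C=\epsilon/(4R)$. If $\nu_c$ has mass $(1\pm c)/2$ at $(\pm1,1)$, then
\[
\mathsf P_\theta=\epsilon\sum_{t\ge0}(1-\epsilon)^t\nu_cM^t,
\]
which is within $\eta=\epsilon/(\rho(1-\rho))$ of $\nu$. Starting from $x$, the law of $X_t$ minus $\mathsf P_\theta$ equals
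\[
(1-\epsilon)^t\Big[(\delta_xM^t-\nu)+\sum_y(\nu-\mathsf P_\theta)(y)\,(\delta_yM^t-\nu)\Big].
\]
So the distance between them is at most $(1+2\eta)\rho^{t-1}$. For small $\epsilon$, the mixing assumption holds for all $\theta$ with $m=\rho^{-2}$. This gives $n=2$ and $\lambda=520(1+2R)$.

We have $b_\theta=c\epsilon S$, where $S=\sum_t(1-\epsilon)^tu_t$ lies in $(150,151)$ for small $\epsilon$. The number $A_\theta\in[-1.05,-0.95]$ depends on $\theta$ and $R$ only through $c$. Let $-\beta$ be its value at $c=1$, and choose $R=\epsilon S/\beta$. Then both $0$ and $R$ solve \eqref{eq:fix}, and for small $\epsilon$,
\[
C\lambda=\frac{\beta}{4S}\cdot520(1+2R)\le0.91(1+2R)<0.92.
\]
Assumption \ref{as:neg} thus holds at both points with $w_s>0.03$. With $w=0.03$, inequality \eqref{eq:zxl} would force the same sequence $\theta_T$ to converge in mean square to both $0$ and $R$, which is impossible.

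For a continuous state space, append a coordinate that is redrawn uniformly from $[0,1]$ at each step. The distances for $t\ge1$ are unchanged, and $m\ge1$ covers $t=0$.
\end{proof}

\end{document}
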